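# Weighing by Collision: Sparse Decoders Learn the Gomory–Hu Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability theory for dynamical systems gives conditions under which a sparse decoder recovers a designated set of physical parameters. Elastic collisions designate no such set. They depend on masses only through ratios, and the ratios along any spanning tree of the balls describe the system equally well. We determine which description sparsity selects. For hard balls of equal radius on a torus, and almost all collision rates, the sparsest exact model of minimal latent dimension stores the mass ratios along the Gomory–Hu tree of those rates, up to permutation and element-wise homeomorphism. The encoder need only be continuous and is free to mix parameters with the state. In thermal equilibrium the tree is a star, so the model weighs every ball against one reference ball. The star survives reconstruction error when the rates lie within a factor of two. For very unequal rates, an arbitrarily small error can almost halve the optimal loss. For equal rates, we also find the optimal graphs of overparametrised models.

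**Keywords:** causal representation learning, mechanism sparsity, hard-ball systems, minimum cuts

## 1 Introduction

A model trained on trajectories of a family of physical systems must summarise, in its latent variables, whatever distinguishes one system from another. Accurate prediction does not determine that summary, since any invertible recoding predicts equally well. Baumgartner et al. (2026) propose to choose the summary whose decoder has the sparsest *local* causal graphs, and give a graphical criterion for it to match the ground truth. Their motivating example is a set of colliding objects, whose masses matter only on impact.

This example raises a question that the criterion does not settle. A collision between balls $i$ and $j$ depends on their masses only through $m_i/m_j$. Baumgartner et al. observe in their Example B that such ratios violate sufficient variability, and their bounce environment ties each radius to its mass, which exposes individual masses. When the radii carry no information, $n$ balls have $n-1$ identifiable parameters and $\binom n2$ ratios competing to serve as coordinates. The ratios along *every* spanning tree satisfy the local graphical criterion, because each is the only parent of its own collision. For $n\ge3$, no tree satisfies sufficient variability. What, then, does the sparsest model learn?

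The key observation is that a collision can ignore a latent only if changing that latent rescales both masses alike. The collisions that read a given latent must therefore contain a cut of the complete graph on the balls. Sparsity becomes a minimum-cut problem, whose answer depends on how often each pair collides. We make three contributions:

- An identifiability theorem that finds the sparsest representation among all continuous, state-dependent encoders, with a necessary and sufficient cut criterion for its uniqueness.
- A proof that equilibrium data make the model adopt one ball as its unit of mass.
- An analysis of reconstruction error and spare latents, giving both stability results and a sharp form of instability.

## 2 Identifiability of Mass Ratios

Definitions and quoted results are collected in Appendix A. All proofs are in Appendix B.

### 2.1 Problem Setting

Consider $n\ge3$ balls of common radius $r<1/(4n)$ on the torus $\mathbb R^d/\mathbb Z^d$, with $d\ge2$. A state $x=(q,u)$ consists of non-overlapping positions $q\in Q$ and velocities $u$. The parameter is $\theta=(\log m_i)_i$, taken modulo constants. It ranges over a non-empty bounded open convex set $\Theta\subset H=\mathbb R^n/\mathbb R\mathbf 1$. We normalise $\sum_i m_i=1$ and write $\rho_{ij}(\theta)=\theta_i-\theta_j$ for $i<j$.

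Let $\mathcal X_{ij}$ be the states in which only $i$ and $j$ touch and $\langle u_i-u_j,\nu\rangle<0$, where $\nu=(q_i-q_j)/2r$. The balls move freely except at collisions, where

$$
u_i^+=u_i-\frac{2\langle u_i-u_j,\nu\rangle}{1+e^{\rho_{ij}}}\,\nu,\qquad
u_j^+=u_j+\frac{2\langle u_i-u_j,\nu\rangle}{1+e^{-\rho_{ij}}}\,\nu. \tag{1}
$$

The motion conserves $V=\sum_i m_iu_i$ and $E=\sum_i m_i|u_i-V|^2$. The *shell* $\Sigma(x,\theta)$ is the set of states that share these two values with $x$.

**Assumption 1 (Ergodicity).** The interior of $Q$ is connected. For almost every $\theta$, the flow on each shell with $V=0$ and $E>0$ is ergodic modulo common translations of the balls.

This is a theorem for almost every sufficiently small radius (Simányi, 2003, 2004), and Simányi (2013) removes the exceptional set.

Initial states range over a non-empty connected open set $\mathcal X_0$ of states without contacts. Let $\mathcal X_0^*$ be its dense subset on which all velocities are distinct. A *model with $k$ latents* consists of:

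- a continuous *entanglement map* $v:\mathcal X_0\times\Theta\to\mathbb R^k$, which gives the latent assigned to the trajectory generated by $(x_0,\theta)$;
- for each pair, a *read set* $S_{ij}\subseteq[k]$, which lists the latent parents in the local graph on $\mathcal X_{ij}$;
- for each pair, a continuous decoder $g_{ij}:\mathcal X_{ij}\times\mathbb R^k\to\mathbb R$ that depends only on the state and the latents in $S_{ij}$.

The decoder outputs a prediction of $\rho_{ij}$. A predicted outgoing velocity can be converted to this form by solving (1) along $\nu$ and clipping to the admissible range.

**Assumption 2 (Observational Equivalence with Tolerance $\varepsilon$).** For almost every $(x_0,\theta)$, every collision state $x\in\mathcal X_{ij}$ on the forward trajectory satisfies

$$
|g_{ij}(x,v(x_0,\theta))-\rho_{ij}(\theta)|\le\varepsilon. \tag{2}
$$

We call the model *exact* if $\varepsilon=0$.

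Exact models can depend on the state. For example, take $v=\theta+e^{-E}b$ with a small fixed $b\in H$. This quantity is conserved, and it is invertible in $\theta$ at every state because $|\partial E/\partial\theta_i|\le E$. State independence will therefore have to come from sparsity.

Let $w_{ij}>0$ be the expected number of $ij$ collisions per unit time in the training data. The *sparsity loss* is

$$
\mathcal L=\sum_{i<j}w_{ij}\,|S_{ij}|.
$$

A model is *sparsest* if it minimises $\mathcal L$ for the given $k$ and $\varepsilon$. Write $W=\sum_{i<j}w_{ij}$ and $\deg(i)=\sum_{j\ne i}w_{ij}$.

Every connected graph $G$ on the balls defines an exact *graph model*. It stores $\rho_e$ for each edge $e$, and obtains any other ratio by adding along a shortest path. Its loss is $\sum_{i<j} w_{ij}\operatorname{dist}_G(i,j)$. The star centred at $c$ costs $2W-\deg(c)$. This is already less than the cost $2W$ of reading two masses at every collision.

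### 2.2 Cut Criterion

Let $\lambda_{ij}$ be the least weight of a cut separating $i$ from $j$. A *Gomory–Hu tree* is a spanning tree $T$ in which deleting any edge $ij$ splits the balls along a cut of weight $\lambda_{ij}$.

**Theorem 1 (The Sparsest Representation of Colliding Balls).** *Under Assumption 1, consider exact models with $n-1$ latents, and let $T$ be a Gomory–Hu tree of $w$.*

1. *The minimum loss is $\mathrm{GH}(w)=\sum_{ij\in T}\lambda_{ij}$.*
2. *Every sparsest model has the form $v_s(x_0,\theta)=\phi_s(\ell_s(\theta))$, where the $\ell_s$ are independent linear forms and the $\phi_s$ are continuous and strictly monotone. In particular, its latents do not depend on the state.*
3. *All sparsest models have the same latents, up to permutation and element-wise homeomorphism, if and only if*

$$
\forall\, ij\in T:\quad\text{exactly one minimum cut separates } i \text{ from } j. \tag{3}
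$$

*In that case the latents are monotone functions of the ratios $m_i/m_j$, $ij\in T$. Criterion (3) holds for all $w$ outside finitely many hyperplanes.*

For example, take four balls with $w_{12}=w_{34}=3$, $w_{23}=1.2$ and all other rates $1$. Reading the masses costs $20.4$, and the best star costs $15.2$. The optimum is $14.2$, and every model that attains it stores $m_1/m_2$, $m_2/m_3$ and $m_3/m_4$.

Any spanning tree becomes the unique answer when its own pairs collide sufficiently often. The representation is thus identifiable, but it depends on the data as well as the physics. Two datasets with the same support and the same collision law can force different representations.

### 2.3 Reference Balls in Thermal Equilibrium

**Assumption 3 (Equilibrium).** The set $\mathcal X_0$ contains all states without contacts. Conditionally on $(\theta,V,E)$, the initial state is uniform on its shell. Moreover, $E>0$ almost surely and $\mathbb E\sqrt E<\infty$.

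This covers uniform positions with Maxwellian velocities, under any prior on the masses.

In equilibrium we can also treat attention patterns that vary with the whole state and with the latent, as those of SPARTAN do (Lei et al., 2025). For a model with $C^1$ maps $v$ and $g_{ij}$, let $\mathcal L_{\rm loc}$ be the expected sum of $\|\nabla_{\hat\theta}\,g_{ij}\|_0$ over the collisions in unit time. Here $\hat\theta$ denotes the latent argument. This loss charges a collision only for the derivatives that are non-zero at that moment.

**Theorem 2 (Emergence of a Unit of Mass).** *Under Assumptions 1 and 3, consider exact models with $n-1$ latents.*

1. *Every minimiser of $\mathcal L$ has, after relabelling its latents,*

$$
v_i(x_0,\theta)=\phi_i(m_i/m_c),\qquad i\ne c, \tag{4}
$$

   *where the $\phi_i$ are strictly monotone and the ball $c$ maximises $\deg(c)$. Every such ball occurs.*

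2. *Suppose that one ball $c$ is strictly the lightest throughout $\Theta$, and that the law of $(x_0,\theta)$ has full support. Then the star at $c$ minimises $\mathcal L_{\rm loc}$ among $C^1$ models, and every minimiser has the form (4).*

If the masses are identically and independently distributed, and the velocities are Maxwellian, part 1 gives exactly $n$ optimal representations. The model must break the symmetry of the data by choosing a standard weight.

## 3 Sparsity with Reconstruction Error and Spare Latents

Training minimises sparsity subject to a positive reconstruction tolerance, and the number of parameters may be unknown. To measure the tolerance against the spread of the masses, fix $\theta^*$ and $R>0$ such that $\theta^*+b\in\Theta$ whenever $\max_{i<j}|\rho_{ij}(b)|\le R$.

**Theorem 3 (Stability of the Sparsest Graph).** *Let Assumptions 1 and 2 hold.*

1. *Suppose $k=n-1$, $\varepsilon<R/(n-1)$ and $\max w<2\min w$. Then the minimum loss is $2W-\max_c\deg(c)$. Every sparsest model has the read sets of a star centred at a ball of maximum degree.*
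2. *Suppose $w\equiv1$, $n-1\le k\le\binom n2$ and $\varepsilon<R/3$. Then the minimum loss is $n(n-1)-k$. The read sets of the sparsest models are exactly those of graph models with $k$ edges and diameter at most two.*

*In both cases, for each $x_0\in\mathcal X_0^*$, the latent attached to an edge $e$ alone determines $\rho_e$ to within $\varepsilon$.*

No Lipschitz bound is imposed on the encoder or the decoder. Part 1 applies in equilibrium whenever the masses in each sample differ by a factor of less than four (Lemma 7). Its constant cannot be raised: for four balls with $w_{12}=w_{34}>2$ and all other rates $1$, a path beats every star.

Part 2 applies, after rescaling $w$, to any dataset that is invariant under relabelling the balls. A graph of diameter two with no vertex adjacent to all others has at least $2n-5$ edges, and this bound is attained for $n\ge5$ (Erdős and Rényi, 1962). Hence a reference ball is forced for up to $2n-6$ latents, and is no longer forced at $2n-5$. With five balls and five latents, the ratios around a pentagon are optimal.

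For general rates, the optimal loss is discontinuous at zero tolerance.

**Proposition 1 (Instability at Zero Tolerance).** *Under Assumption 1, every model with tolerance $\varepsilon<R$ has loss greater than $\mathrm{GH}(w)/2$. The factor is sharp. For each $\eta>0$ there are $n$ and rates satisfying (3) such that, for every $\varepsilon>0$, some model with $n-1$ latents and tolerance $\varepsilon$ has loss below $(\tfrac12+\eta)\,\mathrm{GH}(w)$.*

The construction hides the mass of a rarely colliding ball in the small amount by which three stored log-ratios fail to cancel around a triangle.

## 4 Related Works

Yao et al. (2024) treat parameter estimation as representation learning. Baumgartner et al. (2026) bring mechanism sparsity (Lachapelle et al., 2022, 2024) into that setting, and we take the entanglement map and the local sparsity objective from them. Matthes et al. (2026) obtain identifiability when the true factorisation has a strict sparsity gap over its competitors. The preprint *Disentanglement from Nonlinear Task Sparsity* (2026) counts the latents needed by nonlinear task heads and matches latents to factors using Hall's theorem, which is close in spirit to our Lemma 2. These works give conditions for recovering designated factors. Here no factors are designated, and the problem is to find the minimiser among encoders that may also store conserved quantities.

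The combinatorial background is classical. Hu (1974) showed that the tree of Gomory and Hu (1961) minimises $\sum w_{ij}\operatorname{dist}_T(i,j)$ among spanning trees. Its cuts also form a minimum cut basis (see Bunke et al., 2010). Our Lemma 3 is the real-vector form of that fact, reproved because we need its equality case. Log-ratio coordinates along trees are used in compositional data analysis (Greenacre, 2019). What we add is the passage from arbitrary continuous models of the dynamics to cuts, the removal of state dependence, and the results on equilibrium and positive tolerance.

The use of the Borsuk–Ulam theorem against continuous encoders follows DeVore et al. (1989). Proposition 1 is analogous to the gap between tensor rank and border rank (Bini et al., 1980).

## 5 Conclusion

Local sparsity identifies a parametrisation of colliding balls even though the collision law prefers none. The parametrisation is the Gomory–Hu tree of the collision rates, and in equilibrium it measures mass against a single ball. A model can therefore be optimal and fully identified while none of its latents represents the mass of an individual object.

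**Limitations and Future work.** Our results concern global minimisers whose error is bounded along entire trajectories. They do not address finite samples, mean-square error or optimisation. We work on the torus, where ergodicity has been proved. Except in Theorem 2(2), read sets depend only on the colliding pair. Finally, we do not know whether Theorem 3(1) extends to all equilibrium rates.

## Appendix A Useful Definitions

**Cuts.** For a non-empty proper subset $A\subset[n]$, the cut $\delta(A)$ is the set of pairs with exactly one end in $A$. The weight $w(C)$ of a set of pairs is the sum of their rates. For $b\in H$, let $w(b)$ be the weight of the pairs with $b_i\ne b_j$. Thus $w(\mathbf 1_A)=w(\delta(A))$.

**Uniform measure on a shell.** In the variables $y_i=\sqrt{m_i}\,(u_i-V)$, a shell is the product of $Q$ with the sphere of radius $\sqrt E$ in the subspace $\sum_i\sqrt{m_i}\,y_i=0$. The uniform measure is the product of normalised Lebesgue measure and spherical measure. It is invariant under the flow.

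We use the following standard results.

- **Gomory–Hu.** Every weighted complete graph has a Gomory–Hu tree.
- **Rado (1942).** If subspaces $U_1,\dots,U_p$ satisfy $\dim\sum_{s\in\Lambda}U_s\ge|\Lambda|$ for every $\Lambda\subseteq[p]$, then there are linearly independent vectors $b_s\in U_s$.
- **Invariance of domain.** A continuous injection from a non-empty open subset of $\mathbb R^p$ into $\mathbb R^{p'}$ requires $p'\ge p$. If $p'=p$, it is a homeomorphism onto an open set.
- **Borsuk–Ulam.** A continuous map from the $(p-1)$-sphere to $\mathbb R^{p'}$, with $p'<p$, agrees on some antipodal pair.
- **Chow–Rashevskii.** Suppose the Lie algebra generated by a family of smooth vector fields spans every tangent space of a connected manifold. Then any two points are joined by finitely many arcs of flow lines of the family, followed in either direction.

## Appendix B Formal Proofs

Write $C_s=\{e:s\in S_e\}$ for the set of pairs that read latent $s$, so that $\mathcal L=\sum_s w(C_s)$.

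### B.1 Supporting Lemmas

**Lemma 1 (Probe States).** *Let Assumptions 1 and 2 hold, and let $x_0\in\mathcal X_0^*$.*

(a) *For every $\theta$, inequality (2) holds at every $x\in\mathcal X_{ij}\cap\Sigma(x_0,\theta)$.*

(b) *For every pair $e$, some $x^e\in\mathcal X_e$ has the same velocities as $x_0$. It satisfies*

$$
|g_e(x^e,v(x_0,\theta))-\rho_e(\theta)|\le\varepsilon\qquad\text{for all }\theta\in\Theta. \tag{5}
$$

*Proof.* We first pass from $V=0$ to general $V$. Fix $E>0$ and a parameter $\theta$ covered by Assumption 1. Let $\Phi_t$ be the flow on the shell with $V=0$, and let $\tau_a$ translate all balls by $a$. In the variables $(q,u-V)$, the flow on the shell with mean velocity $V$ is $\tau_{tV}\circ\Phi_t$.

Expand an invariant $L^2$ function of this flow in characters of the translation group. Its component $F_\xi$, for $\xi\in\mathbb Z^d$, satisfies

$$
F_\xi\circ\Phi_t=e^{-2\pi i t\,\xi\cdot V}F_\xi .
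$$

The component $F_0$ is constant by Assumption 1. The flow $\Phi$ has only countably many eigenfrequencies, so all other components vanish unless $V$ lies in a countable union of hyperplanes. The full shell is therefore ergodic for almost every $V$.

On an ergodic shell, almost every forward orbit is dense. The map $(x_0,\theta)\mapsto(\theta,V,E)$ is a submersion where $E>0$. By Fubini's theorem, a dense set of pairs $(x_0,\theta)$ both satisfy Assumption 2 and have a dense orbit in their shell. Call these pairs *good*.

(a) Suppose $(x_0,\theta)$ is good, and flow $x$ backwards for a short time. The orbit of $x_0$ passes arbitrarily close to the resulting state. Since the collision at $x$ is transversal, the orbit then has $ij$ collisions arbitrarily close to $x$. Continuity of $g_{ij}$ gives (2) at $x$.

In general, take good pairs $(x_0^l,\theta^l)\to(x_0,\theta)$ and write $x=(q,u)$. Choose vectors $a_l\to0$ and scalars $c_l\to1$ so that the velocities $a_l+c_lu_i$ give a state of $\Sigma(x_0^l,\theta^l)$. These states lie in $\mathcal X_{ij}$ and converge to $x$. Continuity of $v$ and $g_{ij}$ gives (2).

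(b) Place the two balls of $e$ in head-on contact. Since $r<1/(4n)$, the other balls can be placed without further contacts. The quantities $V$ and $E$ do not involve positions, so $x^e\in\Sigma(x_0,\theta)$ for *every* $\theta$. Now apply (a). ∎

**Lemma 2 (Linearisation).** *Consider an exact model with $n-1$ latents, and put*

$$
U_s=\{b\in H:\rho_e(b)=0\text{ for all }e\notin C_s\}.
$$

*For each $x_0\in\mathcal X_0^*$, the map $z=v(x_0,\cdot)$ is a homeomorphism onto an open set. There is a basis of $H$ with $b_s\in U_s$. If every $U_s$ is a line and $(\ell_s)$ is the dual basis, then $z_s$ is a continuous, strictly monotone function of $\ell_s$.*

*Proof.* By (5), the coordinates of $z(\theta)$ in $S_e$ determine $\rho_e(\theta)$. Hence $z$ is injective, and invariance of domain gives the first claim. For the same reason, if $z(\theta)$ and $z(\theta')$ differ only in coordinate $s$, then $\theta-\theta'\in U_s$.

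Take an open box in $z(\Theta)$ and fix its coordinates outside a set $\Lambda$. Any two points of this slice are joined by changing one coordinate at a time. Thus $z^{-1}$ maps the slice continuously and injectively into a translate of $\sum_{s\in\Lambda}U_s$. That sum has dimension at least $|\Lambda|$, and Rado's theorem gives the basis.

Suppose every $U_s$ is a line. Then $\ell_s$ vanishes on $U_{s'}$ for $s'\ne s$, so on any box $\ell_s\circ z^{-1}$ is a function of coordinate $s$ alone. Each of these functions is injective, because $z^{-1}$ is. Locally, therefore, $z_s$ is an injective function of $\ell_s$. The level sets of $\ell_s$ in $\Theta$ are convex, so $z_s$ is globally a function of $\ell_s$. A continuous, locally injective function on an interval is strictly monotone. ∎

**Lemma 3 (Cut Bases).** *Every basis of $H$ satisfies $\sum_s w(b_s)\ge\mathrm{GH}(w)$. Equality holds exactly when the basis can be indexed by the edges of $T$ so that each $b_e$ is a multiple of some $\mathbf 1_A$, with $\delta(A)$ a minimum cut separating the ends of $e$.*

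*Proof.* The forms $\rho_e$, $e\in T$, are coordinates on $H$, so the matrix $(\rho_e(b_s))$ is invertible. A non-zero term of its determinant indexes the basis so that $\rho_e(b_e)\ne0$ for each $e\in T$.

For $e=ij$, let $A$ be the level set of $b_e$ that contains $i$. Then $j\notin A$, and

$$
w(b_e)\ge w(\delta(A))\ge\lambda_{ij}.
$$

Since all rates are positive, the first inequality is an equality exactly when $b_e$ is constant outside $A$. Summing over $T$ proves the lemma. ∎

**Lemma 4 (Shell Invariance).** *In an exact model with $n-1$ latents, $v(\cdot,\theta)$ is locally constant on the intersection of $\mathcal X_0^*$ with each shell of $\theta$.*

*Proof.* Let $x_0\in\mathcal X_0^*$, and let $x\in\Sigma(x_0,\theta)$ be close to $x_0$. The set $v(x_0,\Theta)$ is open, so $v(x,\theta)=v(x_0,\theta')$ for some $\theta'$.

Evaluate $g_e$ at this latent and at the probe state $x^e$ of $x_0$. By (5), the value is $\rho_e(\theta')$. Since $x^e\in\Sigma(x,\theta)$, Lemma 1(a) shows that it is also $\rho_e(\theta)$. This holds for every pair, so $\theta'=\theta$. ∎

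**Lemma 5 (State Independence).** *Consider an exact model with $n-1$ latents. Suppose there is a linear form $\ell$ such that $v_s(x_0,\cdot)$ is a function of $\ell$ for each $x_0\in\mathcal X_0^*$. Then $v_s$ does not depend on $x_0$.*

*Proof.* Fix $\theta$. Since $\dim H\ge2$, there is $\theta'\ne\theta$ in $\Theta$ with $\ell(\theta')=\ell(\theta)$. The function $F=v_s(\cdot,\theta)$ equals $v_s(\cdot,\theta')$ on $\mathcal X_0^*$. By Lemma 4, it is constant there along every vector field tangent to the shells of $\theta$, and along every field tangent to those of $\theta'$. We show that these fields generate all directions.

They include all motions of the positions. For a pair $ij$ and an antisymmetric matrix $\Omega$, put $h=u_i-u_j$, and define fields on $(u_i,u_j)$ by

$$
Y=(\Omega h,0),\qquad Y'=(0,\Omega h),\qquad\text{so that}\quad [Y,Y']=(\Omega^2h,\Omega^2h).
$$

The field $m_jY-m_iY'$ preserves momentum and energy for $\theta$, and $m_j'Y-m_i'Y'$ does so for $\theta'$. Call the pair *variable* if $\rho_{ij}(\theta)\ne\rho_{ij}(\theta')$. For a variable pair, the generated Lie algebra therefore contains $Y$, $Y'$ and their bracket.

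Let a velocity covector $(\xi_1,\dots,\xi_n)$ annihilate this algebra at a state where no three velocities are collinear. For a variable pair, the fields $Y$ and $Y'$ force $\xi_i$ and $\xi_j$ to be parallel to $u_i-u_j$. Since $\langle h,\Omega^2h\rangle=-|\Omega h|^2$, the bracket then forces $\xi_i+\xi_j=0$.

The variable pairs form a complete multipartite graph with at least two parts. This graph is connected and, as $n\ge3$, some vertex $i$ has two neighbours. Its covector $\xi_i$ is parallel to two independent vectors, so it vanishes. By connectivity, every $\xi_j$ vanishes.

By Chow–Rashevskii, $F$ is locally constant outside the proper algebraic set $Z$ on which three velocities are collinear. In a coordinate ball of $\mathcal X_0$, a segment between two points outside $Z$ meets $Z$ finitely often. By continuity, $F$ has the same value at both ends. The complement of $Z$ is dense, so $F$ is locally constant on $\mathcal X_0$, and hence constant. ∎

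### B.2 Proof of Theorem 1

**Step 1.** Let $(b_s)$ be any basis of $H$, with dual basis $(\ell_s)$. It defines an exact model by

$$
v_s=\ell_s(\theta),\qquad S_e=\{s:\rho_e(b_s)\ne0\},\qquad g_e=\sum_s\rho_e(b_s)\,\hat\theta_s .
$$

The loss of this model is $\sum_s w(b_s)$. For $e\in T$, let $A_e$ be one component of $T-e$. The vectors $\mathbf 1_{A_e}$ form a basis of weight $\mathrm{GH}(w)$, whose dual basis consists of the forms $\pm\rho_e$, $e\in T$.

**Step 2.** For an arbitrary exact model, take the basis from Lemma 2. Every pair on which $b_s$ differs belongs to $C_s$. By Lemma 3,

$$
\mathcal L=\sum_s w(C_s)\ge\sum_s w(b_s)\ge\mathrm{GH}(w).
$$

Together with Step 1, this proves part 1.

**Step 3.** In a sparsest model both inequalities are equalities. Each $b_s$ is then a multiple of some $\mathbf 1_A$, and $C_s=\delta(A)$. So $U_s$ consists of the vectors that are constant on each side of this cut, and is a line. The basis can be chosen independently of $x_0$, since the $U_s$ depend only on the read sets. Lemmas 2 and 5 now give part 2.

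**Step 4.** If (3) holds, Lemma 3 shows that the basis consists of multiples of the $\mathbf 1_{A_e}$. Its dual basis consists of multiples of the $\rho_e$, $e\in T$.

If (3) fails at $e$, replace $\mathbf 1_{A_e}$ by the indicator of another minimum cut separating the ends of $e$. The new vector has non-zero $\rho_e$, so the result is again a basis, of the same weight. It determines a different set of lines, and so does its dual. Step 1 then gives two sparsest models that are not related by a permutation and element-wise maps.

Finally, (3) holds whenever distinct cuts have distinct weights. This excludes only finitely many hyperplanes. ∎

### B.3 Proof of Theorem 2

**Lemma 6 (Metric Rates).** *Suppose $w_{ij}<w_{il}+w_{lj}$ for all distinct $i,j,l$. Then the bases of least weight are, up to order and scale, the families $\{\mathbf 1_{\{i\}}:i\ne c\}$ in which $c$ has maximum degree.*

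*Proof.* We claim that a minimum cut separating two balls $i$ and $j$ isolates one of them. Otherwise its sides are $A\cup\{i\}$ and $B\cup\{j\}$, where $A$ and $B$ are non-empty sets of other balls, and its weight is at most both $\deg(i)$ and $\deg(j)$. Writing $w(\cdot,\cdot)$ for the total rate between two sets, these two bounds read

$$
w(i,A)-w(j,A)\ge w(A,B),\qquad w(j,B)-w(i,B)\ge w(A,B).
$$

Divide by $|A|$ and $|B|$ respectively, and add. For independent uniform $a\in A$ and $b\in B$, we obtain

$$
\mathbb E\big[(w_{ia}-w_{ib})+(w_{jb}-w_{ja})\big]\ge(|A|+|B|)\,\mathbb E\,w_{ab}\ge2\,\mathbb E\,w_{ab}.
$$

Each difference on the left is strictly less than $w_{ab}$, which is a contradiction.

By Lemma 3, a basis of least weight therefore consists of multiples of $n-1$ distinct singleton indicators. Every such family is a basis, and the one omitting $c$ has weight $2W-\deg(c)$. ∎

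**Lemma 7 (Equilibrium Rates).** *Under the uniform measure on a shell, the rate of $ij$ collisions is*

$$
w^\Sigma_{ij}=K\sqrt{E\,(1/m_i+1/m_j)},
$$

*where $K>0$ depends only on $n$, $d$ and $r$.*

*Proof.* This is the usual flux computation of kinetic theory. The rate is the integral of $\mathbb E\langle u_i-u_j,\nu\rangle_-/(\sqrt2\,|Q|)$ over the $ij$ contact surface of $Q$. The radii are equal, so the area of this surface is the same for every pair.

In the variables $y$ of Appendix A, $\langle u_i-u_j,\nu\rangle$ is the inner product of $y$ with the vector whose non-zero blocks are $\nu/\sqrt{m_i}$ and $-\nu/\sqrt{m_j}$. That vector lies in the subspace containing the sphere and has length $\sqrt{1/m_i+1/m_j}$. Rotational invariance gives the formula. ∎

**Step 1.** The rates of Lemma 7 satisfy the strict triangle inequality, and so do their averages over shells. The basis dual to $\{\mathbf 1_{\{i\}}:i\ne c\}$ is $\{\theta_i-\theta_c\}$. Lemma 6 and the proof of Theorem 1 give part 1.

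**Step 2.** For part 2, take an exact $C^1$ model. On a velocity sphere, each set $\{u_i=u_j\}$ has codimension $d\ge2$. Every shell therefore meets $\mathcal X_0^*$ in a connected set. By Lemma 4, $v=\Psi(\theta,V,E)$ on $\mathcal X_0^*\times\Theta$. The function $\Psi$ is $C^1$, because $(x_0,\theta)\mapsto(\theta,V,E)$ is a submersion.

Fix $\theta$ and one of its shells. The derivative of $v$ with respect to $\theta$, at fixed state, is

$$
D(u)=\Psi_\theta+\Psi_V\nabla_\theta V+\Psi_E\nabla_\theta E .
$$

The derivatives of $\Psi$ are constant on the shell, so $D(u)$ is a polynomial in $u$ there.

**Step 3.** Consider any $e$-collision on this shell whose velocities $u$ are distinct. It can serve as the probe state of an initial state with the same velocities. Differentiating (5), with $\varepsilon=0$, gives

$$
(\nabla_{\hat\theta}\,g_e)\,D(u)=\rho_e .
$$

Every pair has such a collision, so $D(u)$ is invertible. If $b_s(u)$ are the columns of its inverse, then $\partial g_e/\partial\hat\theta_s=\rho_e(b_s(u))$.

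This is a rational function on the velocity sphere, so it vanishes either identically or on a null set. Collision velocities have an absolutely continuous law on that sphere. The conditional value of $\mathcal L_{\rm loc}$ on the shell is therefore $\sum_s w^\Sigma(b_s(u))$, for almost every $u$.

**Step 4.** By Lemma 7, the lightest ball $c$ is the unique ball of maximum degree on every shell. By Lemma 6, the star at $c$ minimises the conditional loss on every shell, so it minimises $\mathcal L_{\rm loc}$.

Any other minimiser attains equality on almost every shell. By full support, on a dense subset of $\mathcal X_0^*\times\Theta$ the matrix $D$ is a scaled permutation matrix in the coordinates $\theta_i-\theta_c$. Since $D$ is continuous and invertible on this connected space, the same holds throughout it, with one fixed permutation. By convexity of $\Theta$, each $v_s(x_0,\cdot)$ is a strictly monotone function of one such coordinate. Lemma 5 removes the dependence on $x_0$. ∎

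### B.4 Proof of Theorem 3

**Lemma 8 (Forests Need Distinct Latents).** *If a set $F$ of pairs forms a forest and $|F|\,\varepsilon<R$, then its pairs together read at least $|F|$ latents.*

*Proof.* Extend $F$ to a spanning tree. Consider the vectors $b\in H$ with $\rho_e(b)=0$ on the added edges and $\max_{e\in F}|\rho_e(b)|=R/|F|$. They form a centrally symmetric sphere of dimension $|F|-1$, and $\theta^*\pm b\in\Theta$.

Fix $x_0\in\mathcal X_0^*$. If $F$ reads fewer than $|F|$ latents, Borsuk–Ulam gives a vector $b$ for which those latents agree at $\theta^*+b$ and $\theta^*-b$. By (5), $|\rho_e(b)|\le\varepsilon$ for all $e\in F$. This contradicts $\varepsilon<R/|F|$. ∎

Call a pair a *single* if it reads exactly one latent. Any two pairs form a forest, so under the hypotheses of Theorem 3 each latent has at most one single.

**Lemma 9 (Excess over a Star).** *Suppose there are $n-1$ latents and every forest $F$ reads at least $|F|$ of them. Then some ball $c$ satisfies*

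$$
\sum_e|S_e|\ge(n-1)^2+N_c,
$$

*where $N_c$ is the number of singles that do not contain $c$.*

*Proof.* We repeatedly use the following observation.

(∗) Let $B$ be a set of at least two balls whose internal pairs read only latents from a set $\Lambda$ of size $|B|-1$. Then every spanning tree of $B$ reads every $s\in\Lambda$, so deleting $C_s$ disconnects $B$. Hence $C_s$ contains at least $|B|-1$ pairs inside $B$. Equality requires these to be exactly the pairs at one vertex.

*Tight and loose latents.* Call $s$ *tight* if $C_s=\delta(\{i\})$ for some ball $i$, and *loose* otherwise. Two tight latents cannot share the same ball, since a spanning tree of the other balls would then read at most $n-3$ latents. Let $I$ be the set of balls of the tight latents, and let $J$ be its complement. There are $t=|J|-1$ loose latents. If $t=0$, the read sets are those of a star and the claim holds. Assume $t\ge1$.

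Let $s$ be loose. By (∗) for $J$, the set $C_s$ has at least $t$ pairs inside $J$. For $i\in I$, apply (∗) to $J\cup\{i\}$ and its spanning star at $i$. This shows that $C_s$ contains a pair from $i$ to $J$. As $t+|I|=n-1$, we can write

$$
|C_s|=n-1+\alpha_s+\beta_s,
$$

where $\beta_s$ counts the pairs of $C_s$ inside $I$, and $\alpha_s\ge0$. Applying (∗) to all the balls gives $\alpha_s+\beta_s\ge1$. We must choose $c$ so that $\sum_s(\alpha_s+\beta_s)\ge N_c$, where all sums run over loose latents.

*Choice of $c$.* The single of a loose latent lies inside $J$. The single of a tight latent joins its ball $i\in I$ to some $p(i)\in J$. Choose $c\in J$ with the largest number of preimages under $p$.

*Loose singles.* Let $\mathcal A$ be the set of loose latents that have a single avoiding $c$ and satisfy $\alpha_s=0$. Each of them has $\beta_s\ge1$. Therefore

$$
\sum_s\alpha_s+\sum_{s\in\mathcal A}\beta_s\ \ge\ \#\{\text{singles of loose latents that avoid }c\}. \tag{6}
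$$

Let $s\in\mathcal A$, which forces $t\ge2$. By the equality case of (∗), $C_s$ restricts to a star on $J$, with some centre $a_s$. It also restricts to a star on each $J\cup\{i\}$, necessarily with the same centre. So every pair containing $a_s$ reads $s$. It follows that the single of $s$ contains $a_s$, and that no other single does.

*Tight singles.* Take $i,i'\in I$ with $p(i)\ne p(i')$. The path $p(i),i,i',p(i')$ and the singles of $\mathcal A$ together form a forest, because each $a_s$ has degree one in their union. This forest has $|\mathcal A|+3$ edges, so it reads a latent that is neither in $\mathcal A$ nor one of the tight latents of $i$ and $i'$. Only the pair $ii'$ can read that latent, and the latent must be loose.

If some $i'$ has $p(i')\ne c$, the choice of $c$ provides a ball $i$ with $p(i)=c$. Pairing this $i$ with each such $i'$ gives

$$
\sum_{s\notin\mathcal A}\beta_s\ \ge\ \#\{\text{singles of tight latents that avoid }c\}. \tag{7}
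$$

Adding (6) and (7) proves the lemma. ∎

**Step 1.** Under the hypotheses of part 1, Lemma 8 applies to every forest. Take $c$ from Lemma 9. Let $\sigma_e$ equal $1$ if $c\in e$ and $2$ otherwise, so that $\sum_e\sigma_e=(n-1)^2$.

No read set is empty, so the negative values of $|S_e|-\sigma_e$ sum to $-N_c$. By Lemma 9, the positive values sum to some $P\ge2N_c$. Hence

$$
\mathcal L-\big(2W-\deg(c)\big)\ \ge\ P\min w-N_c\max w\ \ge\ P\big(\min w-\tfrac12\max w\big).
$$

The last factor is positive, and every star is an exact model. A sparsest model therefore has $P=N_c=0$, and $c$ has maximum degree.

**Step 2.** Now $|S_e|=\sigma_e$ for all $e$. The pairs $ic$ are singles and use all $n-1$ latents. Any other pair $ij$ reads the latents of two singles $ac$ and $bc$. These three pairs read only two latents, so they form a triangle. Thus $\{a,b\}=\{i,j\}$, which proves part 1.

**Step 3.** Under the hypotheses of part 2, Lemma 8 applies to forests with at most three edges. No read set is empty and there are at most $k$ singles, so $\mathcal L\ge2\binom n2-k$.

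At equality, every latent has a single, and the singles form a graph $G$ with $k$ edges. Every other pair reads exactly two latents and, as in Step 2, forms a triangle with their singles. So $G$ has diameter at most two, and the read sets are those of a graph model of $G$. Conversely, every such graph model attains the bound. One exists for each $k$ in the stated range, by adding edges to a star.

The last assertion of the theorem is (5), applied to a single. ∎

### B.5 Proof of Proposition 1

By Lemma 8 no read set is empty, so $\mathcal L\ge W$. Comparison with a star gives $\mathrm{GH}(w)<2W$. This proves the lower bound.

For sharpness, take $t\ge3$ and $n=\binom t2+1$. Call the balls $1,\dots,t$ *busy*. There are $\binom{t-1}2$ other balls, and we assign one of them, $a(ij)$, to each pair $2\le i<j\le t$. Define $n-1$ latents by

$$
v_{1j}=\rho_{1j}\quad(2\le j\le t),\qquad v_{ij}=\rho_{ij}+\gamma\,\rho_{1,a(ij)}\quad(2\le i<j\le t).
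$$

Since $\Theta$ is bounded, for small $\gamma>0$ each busy pair obtains its log-ratio to within $\varepsilon$ from its own latent. Moreover,

$$
v_{1i}+v_{ij}-v_{1j}=\gamma\,\rho_{1,a(ij)} .
$$

The latents therefore determine $\theta$, and every other pair can decode exactly by reading all of them.

Let the rates tend to $1$ on busy pairs and to $0$ elsewhere, avoiding the hyperplanes on which (3) can fail. The loss of this model does not depend on $\varepsilon$, and it tends to $\binom t2$.

By Step 1 of Section B.2, $\mathrm{GH}(w)$ is the loss of a spanning-tree model. A tree contains at most $t-1$ busy pairs, so the lower limit of $\mathrm{GH}(w)$ is at least $2\binom t2-(t-1)=(t-1)^2$. The ratio of the two losses therefore has upper limit at most $t/(2t-2)$. This is less than $\tfrac12+\eta$ for large $t$. ∎
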